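\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{algorithm, algpseudocode}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\MSE{\mathrm{MSE}}
\newcommand\zero{\mathbf{0}}
\newcommand\cC{\mathcal{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Adam-Optimised Importance Samplers Can Collapse:\\ A Sharp Threshold for Bernoulli Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for AdaOAIS, the importance samplers that tune their proposal by running Adam or AdaGrad on the $\chi^2$-divergence. We take product Bernoulli proposals, the standard unbiased gradient estimator and no projection. The objective is then strongly convex for every positive target. For Adam with a constant step-size and $\beta_1<\sqrt{\beta_2}$, we find a sharp threshold. The proposal collapses onto a state $x$ with positive probability if $\Pi(x)^2>\varepsilon N\kappa$, and with probability zero if $\Pi(x)^2<\varepsilon N\kappa$. Here $\Pi$ is the unnormalised target, $N$ is the number of particles, $\varepsilon$ is Adam's stabilising constant and $\kappa$ is an explicit function of $\beta_1,\beta_2$. If all states are above the threshold, collapse is almost sure from every start. For small $\varepsilon$, including the published settings, we also give targets in large dimension $d$ on which Adam, with high probability, destroys a perfect initial proposal within $\mathcal{O}(d)$ iterations, while stochastic gradient descent with small steps preserves it. Finally, for small $\varepsilon$, AdaGrad can need a burn-in exponential in the initial $\chi^2$-divergence.
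\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} importance sampling (AIS) estimates expectations under a target $\pi$ from weighted samples, and uses those samples to improve the proposal \cite{RC04,Bugallo17}. \textit{Optimised adaptive importance samplers} (OAIS) do so by stochastic minimisation of the $\chi^2$-divergence, which controls the mean-squared error (MSE) and is convex over an exponential family \cite{RyuBoyd14,AM21}. Perello and Akyildiz \cite{PA23} observed that stochastic gradient descent (SGD) can be unstable on this objective. They replaced it by Adam \cite{KB15} or AdaGrad \cite{DHS11}, and named the resulting methods AdaOAIS. Building on \cite{Defossez22}, they bounded the best MSE among the first $T$ iterations by $\mathcal{O}(1/N+f(T)/N)$, with $f(T)=\log T/\sqrt T$ for AdaGrad and $f$ bounded for Adam.

These bounds assume a strongly convex, smooth objective and a uniformly bounded, unbiased gradient estimator. Such conditions cannot hold together on all of $\R^d$ \cite{Nguyen18}, and AdaOAIS has no projection step. The guarantees therefore rest on the iterates staying in a region where the conditions do hold. One might expect this of methods introduced for their stability, and then hope to extend the bounds to the iterates that a user actually reports. We show that neither expectation is justified in general.

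The closest earlier work concerns Adam outside importance sampling. Reddi \textit{et al.} \cite{Reddi18} discovered that Adam gives too little weight to rare large gradients, and our results rest on that mechanism. Their counterexample has been extended to unconstrained strongly convex problems and large batches \cite{WK22}, and to all momentum parameters with uniformly bounded gradients \cite{HM26}. In these constructions the problem is chosen after the algorithm's parameters. On a fixed smooth finite sum, a large $\beta_2$ brings Adam near a stationary point \cite{Zhang22}, although asymmetric noise can displace its limit \cite{Dereich25}. Kar \cite{Kar26} studies the underestimation of rare tokens under the cross-entropy loss, whose gradients in the logits are bounded. On the Monte Carlo side, Geffner and Domke \cite{GD21} show that unbiased $\alpha$-divergence gradients have a poor signal-to-noise ratio for mismatched proposals in high dimension. Convergence to a point mass is known for the cross-entropy method in discrete optimisation \cite{CJK07}, where, unlike here, a point mass is the intended output.\\

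\noindent\textbf{Contribution.} We study unprojected AdaOAIS with product Bernoulli proposals, positive targets and the gradient estimator of \cite{AM21}, assuming $\beta_1<\sqrt{\beta_2}$ for Adam.

Theorem~\ref{thm:threshold} determines, apart from the case of equality, the states onto which constant-step Adam OAIS can collapse. It applies to every such target, dimension and starting point. When $\varepsilon=0$, it gives one fixed strongly convex problem, sampling a fair coin, on which Adam diverges almost surely for every constant step-size, batch size, start and $\beta_1<\sqrt{\beta_2}$. When $\varepsilon>0$, it identifies the batch size at which this divergence stops.

Theorem~\ref{thm:perfect} shows that collapse can be fast. For small $\varepsilon$ and large $d$, Adam OAIS started at the target itself has constant MSE after $\mathcal{O}(d)$ constant-size steps. Polynomially decaying, non-summable step-sizes do not prevent the failure, whereas SGD with small square-summable steps keeps an $\mathcal{O}(1/N)$ error forever. Theorem~\ref{thm:adagrad} gives an exponential burn-in for AdaGrad OAIS on the coin when $\varepsilon$ is small. We make no claim about the Gaussian and Beta proposals used in the experiments of \cite{PA23}.\\

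\noindent\textbf{Notation.} We set $[T]=\{0,\dots,T\}$. The state space is $\mathsf X=\{0,1\}^d$, with zero vector $\zero$. The target is $\pi=\Pi/Z$, where $Z=\sum_x\Pi(x)$. The mean of $\phi$ under a measure $\mu$ is $(\phi,\mu)$, and $1_x$ is the indicator of the state $x$. We write $\E_k$ and $\PP_k$ for conditioning on the particles of iterations $0,\dots,k-1$.

\section{Technical Background}
Given a proposal $q_\theta$, let $W_\theta=\Pi/q_\theta$. From independent particles $x^{(1)},\dots,x^{(N)}\sim q_\theta$, the self-normalised importance sampling estimator is
\[
(\phi,\pi^N_\theta)=\frac{\sum_{j=1}^N W_\theta(x^{(j)})\phi(x^{(j)})}{\sum_{j=1}^N W_\theta(x^{(j)})}.
\]
Its error is controlled by $\rho(\theta)=\E_{q_\theta}[\pi^2/q_\theta^2]$, which is one plus the $\chi^2$-divergence.

\begin{lemma}[{\cite[Theorem~2.1]{Agapiou17}}]\label{lem:snis}
If $\rho(\theta)<\infty$ and $\phi$ is bounded, then
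$\E|(\phi,\pi)-(\phi,\pi_\theta^N)|^2\le 4\|\phi\|_\infty^2\rho(\theta)/N$.
\end{lemma}

OAIS minimises $R=Z^2\rho$ as in Algorithm~\ref{alg:oais}. We denote its error at iteration $k$ by
\[
\MSE_k(\phi)=\E|(\phi,\pi)-(\phi,\pi^N_{\theta_k})|^2 .
\]
Theorems 1 and 2 of \cite{PA23} bound $\min_{k\in[T]}\MSE_k(\phi)$ in terms of $R(\theta_0)$, the strong convexity constant of $R$, its smoothness constant $L$ and a bound $K$ on the gradient estimates. When the term $f(T)$ in such a bound tends to zero, it is called an \textit{adaptive rate}. The bound for Adam has none, but it still keeps the error at order $1/N$.

\begin{algorithm}[t]
\caption{OAIS \cite{AM21}}\label{alg:oais}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\R^d$ and $N\ge1$.
\For{$k\ge0$}
\State Draw $x_k^{(1)},\dots,x_k^{(N)}$ independently from $q_{\theta_k}$.
\State Output $(\phi,\pi^N_{\theta_k})$.
\State Form an estimate $g_k$ of $\nabla R(\theta_k)$.
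\State Obtain $\theta_{k+1}$ by one step of the optimiser.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{AdaOAIS with Bernoulli Proposals}
We use the exponential family
\begin{equation}\label{eq:family}
q_\theta(x)=\prod_{i=1}^d\frac{e^{\theta_ix_i}}{1+e^{\theta_i}},\qquad\theta\in\R^d,
\end{equation}
the basic choice on binary spaces, for instance in variable selection \cite{SC13}. Let $p(\theta)$ be its mean. Following \cite{AM21}, the particles are reused to form the unbiased estimate
\begin{equation}\label{eq:grad}
g_k=\frac1N\sum_{j=1}^N W_{\theta_k}(x_k^{(j)})^2\,\big(p(\theta_k)-x_k^{(j)}\big).
\end{equation}

This setting is favourable to the theory of \cite{PA23}. Expanding the product in
\[
R(\theta)=\sum_x\Pi(x)^2\prod_i\big(1+e^{(1-2x_i)\theta_i}\big)
\]
shows that $R$ is the sum of $2^d\min_x\Pi(x)^2\sum_i\cosh\theta_i$ and a convex function. For a positive target, $R$ is thus strongly convex on all of $\R^d$. On every bounded set, $R$ is smooth and $g_k$ is bounded.

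SGD OAIS uses $\theta_{k+1}=\theta_k-t_kg_k$. In the two adaptive methods, all operations act coordinatewise and $0/0=0$.\\

\noindent\textbf{Adam OAIS.} Starting from $m_0=v_0=0$,
\begin{align*}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k,\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)g_k^2,\\
\theta_{k+1}&=\theta_k-t_k\,\hat m_{k+1}/(\sqrt{\hat v_{k+1}}+\varepsilon),
\end{align*}
where $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$.\\

\noindent\textbf{AdaGrad OAIS.} With $G_k=\sum_{j=0}^kg_j^2$,
\[
\theta_{k+1}=\theta_k-t_k\,g_k/(\sqrt{G_k}+\varepsilon).
\]

\section{Lower Bounds}
We work under two assumptions. The second covers all the hyperparameters allowed in \cite[Theorem~1]{PA23}.

\begin{assumption}\label{ass:model}
$\Pi$ is positive on $\mathsf X$, the proposals are \eqref{eq:family} and the gradient estimates are \eqref{eq:grad}.
\end{assumption}

\begin{assumption}\label{ass:adam}
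Adam is run with $0\le\beta_1<\sqrt{\beta_2}<1$, $\varepsilon\ge0$ and $t_k=\alpha(k+1)^{-\zeta}$, where $\alpha>0$ and $\zeta\in[0,1]$.
\end{assumption}

Let $\cC_x=\{q_{\theta_k}(x)\to1\}$ be the event that the proposal \textit{collapses} onto $x$, and define
\[
\kappa=\frac{1-\beta_1}{(1-\beta_1/\sqrt{\beta_2})\sqrt{1-\beta_2}} .
\]

\begin{theorem}[Collapse threshold]\label{thm:threshold}
Run Adam OAIS under Assumptions~\ref{ass:model} and~\ref{ass:adam} with $t_k=\alpha$. The following hold for all $d$, $N$, $\theta_0$ and $x\in\mathsf X$.
\begin{enumerate}
\item[(a)] If $\Pi(x)^2>\varepsilon N\kappa$, then $\PP(\cC_x)>0$, $q_{\theta_k}(x)\to1_{\cC_x}$ in probability, and
\[
\lim_{k\to\infty}\MSE_k(1_x)\ge\min\{\pi(x),1-\pi(x)\}^2 .
\]
Moreover, $\inf_{k\ge0}\MSE_k(1_x)\to(1-\pi(x))^2$ as $q_{\theta_0}(x)\to1$.
\item[(b)] If $\Pi(x)^2<\varepsilon N\kappa$, then $\PP(\cC_x)=0$.
\item[(c)] If $\min_y\Pi(y)^2>\varepsilon N\kappa$, then $q_{\theta_k}$ converges almost surely to a random point mass.
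\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendices~\ref{app:a} and~\ref{app:b}.
\end{proof}

The threshold has a simple informal explanation. Suppose the proposal is nearly concentrated at $x$, and one bit differs from that of $x$ with a small probability $p$. In most iterations all particles equal $x$. The gradient then has size about $\Pi(x)^2p$, and Adam moves \textit{towards} collapse by about $\alpha\Pi(x)^2p/\varepsilon$. With probability about $Np$, some particle has the bit flipped and produces a corrective gradient of order $p^{-2}$. However large that gradient is, its total effect on all later steps is only about $\alpha\kappa$. Both drifts are proportional to $p$, so the outcome depends on the sign of $\Pi(x)^2/\varepsilon-N\kappa$.

By part (a), a single state above the threshold leaves the sampler asymptotically either concentrated on that state or blind to it. The resulting lower bound on the error does not involve $N$. The minimum over $k$ in \cite[Theorem~1]{PA23} therefore hides a real failure of the late iterates, and from a sufficiently poor start the minimum fails too. The threshold also depends on the arbitrary constant $Z$. Whatever the hyperparameters, multiplying $\Pi$ by a large enough constant places it in case (c).

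Theorem~\ref{thm:threshold} gives no time scale, and from a good start the wait may be very long. The next result bounds it for a sparse target, starting from the best possible proposal.

\begin{theorem}[Loss of a perfect proposal]\label{thm:perfect}
Under Assumption~\ref{ass:model}, let $\Pi=\pi=q_{\theta^\star}$ with $\theta^\star_i=-\log d$ for all $i$, and let $\theta_0=\theta^\star$.
\begin{enumerate}
\item[(a)] Run Adam OAIS under Assumption~\ref{ass:adam}, with
\begin{equation}\label{eq:cond}
\varepsilon N(e^{\alpha\kappa}-1)<\alpha e^{-2}.
\end{equation}
For each $\eta\in(0,1)$ there are $d_0$ and $C$, depending only on $\eta$, $N$ and the hyperparameters, with the following property. If $d\ge d_0$, then $\PP(\cC_\zero)\ge1-\eta$, and
\[
\MSE_T(1_\zero)\ge(1-e^{-1})^2-\eta
\]
for every $T$ such that $\sum_{k<T}t_k\ge Cd$.
\item[(b)] For all $d$, $N$, $T$ and deterministic $t_k\ge0$, SGD OAIS satisfies
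\[
\MSE_T(1_\zero)\le\frac5N+1600\sum_{k<T}t_k^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:perfect}.
\end{proof}

On this example the stability ranking observed in \cite{PA23} is reversed, even with identical step-sizes. Take $\zeta=3/4$, $\alpha=1/(65\sqrt N)$ and any $\varepsilon$ satisfying \eqref{eq:cond}. SGD then has error at most $6/N$ in every dimension and at every iteration. For large $d$, Adam has error at least $1/3$ at every iteration after the first $\mathcal{O}(d^4)$.

AdaGrad is the method for which \cite{PA23} obtains an adaptive rate. It is also pushed in the wrong direction by typical batches.

\begin{theorem}[AdaGrad burn-in]\label{thm:adagrad}
Under Assumption~\ref{ass:model}, let $d=1$ and $\Pi(0)=\Pi(1)=Z/2$. Run AdaGrad OAIS from any $\theta_0$ with $t_k=\alpha>0$ and $\varepsilon\ge0$. Put $\rho_0=\rho(\theta_0)$ and
\[
\gamma=\frac{8\varepsilon N}{\alpha Z^2}+\frac{2(1+\alpha)N}{\alpha^2\rho_0}.
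\]
Then, for every $T\ge0$,
\[
\min_{k\in[T]}\MSE_k(1_0)\ge\tfrac14\,e^{-N/\rho_0}\,(1+\alpha T)^{-\gamma}.
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:adagrad}.
\end{proof}

Fix $\alpha$ and $N>32$, and take $Z=1$ and $\varepsilon=1/\rho_0$. Reaching an error of $1/8$ then takes $e^{\Omega(\rho_0)}$ iterations. On the sublevel set $\{R\le R(\theta_0)\}$ we have $L=\mathcal{O}(\rho_0)$ and $K=\mathcal{O}(\rho_0^2)$. With these values, the bound of \cite[Theorem~2]{PA23} would give a burn-in polynomial in $\rho_0$. Hence that theorem cannot be localised to the initial sublevel set.

\section{Examples}
We now evaluate the theorems at the settings of \cite{PA23}: $N=1000$, $\varepsilon=10^{-8}$, $\beta_1=0.9$ and $\beta_2=0.999$, with $\alpha=0.01$ for Adam and $\alpha=0.1$ for AdaGrad. These give $\kappa\approx31.77$. All figures below come from the bounds, not from simulation.

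\begin{example}
Every state with $\Pi(x)\ge0.018$ is above the threshold. For the normalised fair coin, $R(\theta)=(1+\cosh\theta)/2$. Adam OAIS collapses almost surely, even from $\theta_0=0$, and $\MSE_k(1_0)\to1/4$. Without adaptation the error would stay at $1/4000$. Collapse remains almost sure for all $N\le7.8\times10^5$, and has probability zero for all $N\ge7.9\times10^5$.
\end{example}

\begin{example}
Condition \eqref{eq:cond} holds by a wide margin, its two sides being about $3.7\times10^{-6}$ and $1.4\times10^{-3}$. On the target of Theorem~\ref{thm:perfect} with $d$ large, the error of Adam OAIS exceeds $0.39$ at all iterations after the first $\mathcal{O}(d)$. With the SGD schedule $t_k=10^{-4}/\sqrt{k+1}$ of \cite{PA23}, the error stays below $0.009$ for all $d$ and all $T\le10^{100}$.
\end{example}

\begin{example}
Start AdaGrad OAIS on the normalised coin at $\theta_0=-20$. Then $\gamma<0.0027$, so the error exceeds $1/8$ at each of the first $10^{100}$ iterations. The unadapted proposal would draw the missing state after about $5\times10^5$ iterations on average.
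\end{example}

\section{Conclusion}
Strong convexity of the $\chi^2$ objective does not make AdaOAIS stable. For Bernoulli proposals, constant-step Adam can collapse onto a state when $\Pi(x)^2$ exceeds $\varepsilon N\kappa$, and cannot when it is smaller. With small $\varepsilon$, Adam can lose a perfect proposal in time linear in the dimension, and AdaGrad can have an exponential burn-in. The case of equality in Theorem~\ref{thm:threshold} remains open, as do explicit values for the constants in Theorem~\ref{thm:perfect}(a) and the corresponding threshold for other proposal families.

\onecolumn
\appendices

\section{Drift Estimates for Adam}
We use three standard facts \cite{Williams91}. A nonnegative supermartingale converges almost surely. It ever reaches a level $u>0$ with probability at most its initial mean divided by $u$ (the maximal inequality). Finally, $\PP_k(\mathcal A)\to1_{\mathcal A}$ almost surely for every event $\mathcal A$ determined by the particles (L\'evy's law). The proofs also adapt two familiar devices: perturbed Lyapunov functions \cite{KY03}, and an auxiliary iterate that absorbs the momentum \cite{GFJ15}. There are finitely many histories of each length, so integrability is automatic.

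\subsection*{Notation and elementary bounds}
Fix a coordinate $i$. We drop it from the notation, restoring it as a second subscript when needed. Thus $g_k$ and $v_k$ are now scalars, and we put
\[
\vartheta_k=\theta_{k,i},\qquad a_k=e^{\vartheta_k},\qquad p_k=\frac{a_k}{1+a_k},\qquad S_k=\frac1N\sum_{j=1}^NW_{\theta_k}(x_k^{(j)})^2 .
\]
Iteration $k$ is a \textit{hit} if some particle has $i$th bit equal to $1$. Let $h_k$ be the indicator of a hit. If $h_k=0$, then $g_k=p_kS_k>0$. In all cases $|g_k|\le(p_k+h_k)S_k$. Set
\[
r=\frac{\beta_1}{\sqrt{\beta_2}},\qquad\tau=\beta_2^{1/8},\qquad D=\frac{\alpha\kappa}{1-\beta_1},\qquad D'=\frac{Dr}{1-r},
\]
with the convention $0^0=1$. Unrolling the momentum gives
\begin{equation}\label{eq:unroll}
\vartheta_{k+1}-\vartheta_k=-t_k\sum_{j=0}^ku_{k,j},\qquad
u_{k,j}=\frac{(1-\beta_1)\beta_1^{k-j}g_j}{(1-\beta_1^{k+1})(\sqrt{\hat v_{k+1}}+\varepsilon)} .
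\end{equation}
Since $\hat v_{k+1}\ge(1-\beta_2)\beta_2^{k-j}g_j^2$,
\begin{equation}\label{eq:ubound}
|u_{k,j}|\le\frac{\kappa(1-r)r^{k-j}}{1-\beta_1^{k+1}} .
\end{equation}
Hence $|\vartheta_{k+1}-\vartheta_k|\le D$. Also, the terms of \eqref{eq:unroll} with $j<k$ contribute at most $D'$ in absolute value to all the steps from $k$ onwards combined.

Only hits can increase $\vartheta$, so $\vartheta_{k+1}-\vartheta_k\le D(1-r)\sum_{j\le k}r^{k-j}h_j$. Therefore $\tilde a_k=a_k\exp(D\sum_{j<k}r^{k-j}h_j)$ satisfies
\begin{equation}\label{eq:tilde}
a_k\le\tilde a_k\le e^{D'}a_k,\qquad\tilde a_{k+1}\le e^{Dh_k}\tilde a_k .
\end{equation}

To control the denominator in \eqref{eq:unroll}, define $b_0=0$ and $b_{k+1}=\tau b_k+|g_k|^{1/4}$. Then
\[
v_{k+1}\le\hat v_{k+1}\le\sum_{j\le k}\beta_2^{k-j}g_j^2\le b_{k+1}^8 .
\]
The small power lets us use the fact that the weights have mean $Z$ under every proposal. Indeed, $\sqrt{S_k}\le N^{-1/2}\sum_jW_{\theta_k}(x_k^{(j)})$, so $\E_k\sqrt{S_k}\le\sqrt NZ$. A union bound, followed by the Cauchy--Schwarz and Jensen inequalities, gives
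\begin{equation}\label{eq:moment}
\E_kh_k\le Np_k,\qquad\E_k|g_k|^{1/4}\le C_0\,p_k^{1/4},
\end{equation}
with $C_0=(Z^2N(N+1))^{1/4}$. In particular, for every starting point,
\begin{equation}\label{eq:tight}
\sup_k\E b_k\le C_0/(1-\tau).
\end{equation}

\subsection*{Two lemmas}
The first lemma accounts for the periods in which Adam's denominator is inflated by an earlier large gradient.

\begin{lemma}\label{lem:corr}
Let $c,C>0$. There are $M>0$ and $a_*\in(0,1]$, depending only on $c,C,C_0,N$ and the hyperparameters, with the following property. Suppose that, given the history at time $k$, we have $a_k\le a_*$, the bounds \eqref{eq:moment} hold, and a random variable $Y$ satisfies
\begin{equation}\label{eq:Y}
0\le Y\le1+C(h_k+a_k),\qquad\E_kY\le1+t_ka_k\big(-2c+Cb_k+Ca_k^{1/4}\big).
\end{equation}
Then $V_k=1+Mt_k\tilde a_kb_k$ satisfies $\E_k[YV_{k+1}]\le V_k-ct_ka_k(1+b_k)$.
\end{lemma}

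\begin{proof}
For $a_k\le1$ we have $Ye^{Dh_k}\le1+C'(h_k+a_k)$, where $C'=e^D(1+2C)$. By \eqref{eq:tilde} and \eqref{eq:moment},
\begin{align*}
\E_k[Y\tilde a_{k+1}b_{k+1}]
&\le\tilde a_k\Big(\tau b_k\big(1+C'(N+1)a_k\big)+(1+2C')C_0a_k^{1/4}\Big)\\
&\le\tilde a_kb_k-\frac{1-\tau}2a_kb_k+C''a_k^{5/4}
\end{align*}
for small $a_k$, where $C''=e^{D'}(1+2C')C_0$. Take $M=2(C+c)/(1-\tau)$. Since $t_{k+1}\le t_k$,
\[
\E_k[YV_{k+1}]\le V_k+t_ka_k\big(-2c-cb_k+(C+MC'')a_k^{1/4}\big).
\]
It remains to decrease $a_*$ until $(C+MC'')a_*^{1/4}\le c$.
\end{proof}

The second lemma gives the drift towards collapse. Its constants do not depend on $d$.

\begin{lemma}\label{lem:drift}
Let $\lambda,s>0$ and $q_*\in(0,1]$. Suppose that $\Pi(\zero)^2\ge s$ and
\begin{equation}\label{eq:lambda}
\lambda\alpha s>\varepsilon N(e^{\lambda\alpha\kappa}-1).
\end{equation}
There are an integer $k_0$, constants $a_*,c,C>0$ and, for each coordinate, a positive adapted process $(F_k)_{k\ge k_0}$ with the following properties. If $k\ge k_0$ and $a_k\le a_*$, then
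\begin{equation}\label{eq:sandwich}
(a_k/e)^\lambda\le F_k\le(e^{D'}a_k)^\lambda(1+Ca_kb_k).
\end{equation}
If in addition $q_{\theta_k}(\zero)\ge q_*$, then
\begin{equation}\label{eq:drift}
\E_kF_{k+1}\le F_k-ct_ka_k^{1+\lambda}(1+b_k).
\end{equation}
The constants depend only on $\lambda,s,q_*,Z,N$ and the hyperparameters, and $k_0$ does not depend on $q_*$.
\end{lemma}

\begin{proof}
By \eqref{eq:lambda}, we can choose $\delta\in(0,1/2)$ small and $n\ge1$ large so that
\[
A=\frac{1-\delta}{\varepsilon+\delta^4}\quad\text{and}\quad\kappa'=\frac\kappa{1-\beta_1^n}\qquad\text{satisfy}\qquad
2c_1:=\lambda sA(1-\beta_1^n)-\frac N\alpha\big(e^{\lambda\alpha\kappa'}-1\big)>0 .
\]
Choose $k_0\ge n$ with $t_k\ge(1-\delta)t_{k-n}$ for all $k\ge k_0$. Let $\nu_k$ be the number of particles equal to $\zero$ at iteration $k$, and put
\[
y_k=\frac{s\,p_k(1-h_k)\,\nu_k}{N\max\{q_{\theta_k}(\zero),q_*\}} .
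\]
Then $0\le y_k\le sa_k/q_*$. Since $S_k\ge s\nu_k/(Nq_{\theta_k}(\zero)^2)$, we also have $y_k\le(1-h_k)g_k$.

Let $k\ge k_0$. In \eqref{eq:unroll}, bound the terms coming from hits by \eqref{eq:ubound}. The other terms all decrease $\vartheta$. We keep those with $k-j<n$, and only when $b_{k+1}\le\delta$, in which case $\sqrt{\hat v_{k+1}}\le\delta^4$. This gives
\begin{equation}\label{eq:step}
\vartheta_{k+1}-\vartheta_k\le\kappa'(1-r)\sum_{j\le k}r^{k-j}t_jh_j-1_{\{b_{k+1}\le\delta\}}\,A(1-\beta_1)\sum_{l=0}^{n-1}\beta_1^lt_{k-l}y_{k-l}.
\end{equation}
Define
\[
P_k=\sum_{j<k}r^{k-j}t_jh_j,\qquad Q_k=\sum_{l=1}^{n-1}(\beta_1^l-\beta_1^n)t_{k-l}y_{k-l},\qquad z_k=\vartheta_k+\kappa'P_k-AQ_k .
\]
Direct calculation shows that
\begin{align*}
(1-r)\sum_{j\le k}r^{k-j}t_jh_j+P_{k+1}-P_k&=t_kh_k,\\
(1-\beta_1)\sum_{l=0}^{n-1}\beta_1^lt_{k-l}y_{k-l}+Q_{k+1}-Q_k&=(1-\beta_1^n)t_ky_k .
\end{align*}
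For $l<n$ we have $t_{k-l}y_{k-l}\le2t_kse^{nD}a_k/q_*$. With $C_1=2Ase^{nD}/q_*$, inequality \eqref{eq:step} therefore becomes
\[
z_{k+1}-z_k\le t_k(\kappa'h_k+\omega_k),\qquad\omega_k=-A(1-\beta_1^n)y_k+C_1a_k1_{\{b_{k+1}>\delta\}} .
\]

Put $Y=\exp(\lambda t_k(\kappa'h_k+\omega_k))$, and suppose that $a_k\le1$ and $q_{\theta_k}(\zero)\ge q_*$. We have $|\omega_k|=\mathcal O(a_k)$, and $e^{\lambda t_k\kappa'}-1\le(t_k/\alpha)(e^{\lambda\alpha\kappa'}-1)$ by convexity. Hence
\[
Y\le1+\frac{t_k}\alpha\big(e^{\lambda\alpha\kappa'}-1\big)h_k+\lambda t_k\omega_k+\mathcal O\big(t_ka_k(a_k+h_k)\big).
\]
From $\E_k\nu_k=Nq_{\theta_k}(\zero)$ and $\E_k[h_k\nu_k]\le N^2a_k$ we get
\[
\E_ky_k\ge sp_k(1-Na_k/q_*)=sa_k-\mathcal O(a_k^2).
\]
Markov's inequality gives $\PP_k(b_{k+1}>\delta)\le(b_k+C_0a_k^{1/4})/\delta$. Thus $Y$ satisfies \eqref{eq:Y} with $c=c_1$ and a suitable $C$.

Take $V_k$ from Lemma~\ref{lem:corr} and set $F_k=e^{\lambda z_k}V_k$. We have $0\le\kappa'P_k\le D'$ and $0\le AQ_k=\mathcal O(a_k)$. After decreasing $a_*$, this gives $\vartheta_k-1\le z_k\le\vartheta_k+D'$ whenever $a_k\le a_*$, which proves \eqref{eq:sandwich}. Since $F_{k+1}\le e^{\lambda z_k}YV_{k+1}$, Lemma~\ref{lem:corr} proves \eqref{eq:drift}.
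\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}, Parts (a) and (c)}\label{app:a}
Relabelling $x_i$ as $1-x_i$ changes the signs of the $i$th coordinates of $\theta_k$, $g_k$ and $m_k$, and nothing else. We may therefore take $x=\zero$. Write $s=\Pi(\zero)^2$, $\bar a_k=\max_ia_{k,i}$ and $\bar b_k=\max_ib_{k,i}$, so that $\cC_\zero=\{\bar a_k\to0\}$. In this appendix and the next, constants may depend on $d$ and $\Pi$, but not on $\theta_0$.

\textit{Step 1: a neighbourhood of the point mass is a trap.} Since $s>\varepsilon N\kappa$, condition \eqref{eq:lambda} holds for small $\lambda>0$. Apply Lemma~\ref{lem:drift} with $q_*=1/2$, and decrease $a_*$ so that $da_*\le1/2$. Then $\bar a_k\le a_*$ implies $q_{\theta_k}(\zero)\ge1/2$.

Let $0<\eta\le e^{-D}a_*$ and $k\ge k_0$, and suppose that $\bar a_k\le\eta$. Let $\sigma$ be the first $l\ge k$ with $\bar a_l>\eta$. Then $\bar a_l\le a_*$ up to and including time $\sigma$. By \eqref{eq:drift}, $\sum_iF_{l\wedge\sigma,i}$ is a positive supermartingale, and $\sum_{k\le l<\sigma}\bar a_l^{1+\lambda}<\infty$ almost surely. So $\cC_\zero$ holds almost surely on $\{\sigma=\infty\}$. The maximal inequality and \eqref{eq:sandwich} give
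\begin{equation}\label{eq:trap}
\PP_k(\cC_\zero^c)\le\PP_k(\sigma<\infty)\le C(\bar a_k/\eta)^\lambda(1+\bar b_k).
\end{equation}

\textit{Step 2: the trap is accessible.} We claim that for each $B>0$ there is $c_B>0$ such that, for all $k\ge0$,
\begin{equation}\label{eq:access}
\PP_k(\cC_\zero)\ge c_B\qquad\text{on }\{\bar a_k\le B,\ \bar b_k\le B\}.
\end{equation}
Consider the continuation in which all particles from iteration $k$ onwards equal $\zero$. There are no hits, so \eqref{eq:tilde} gives $q_{\theta_l}(\zero)\ge q_B:=(1+e^{D'}B)^{-d}$ for $l\ge k$. In each coordinate, $sp_l\le g_l\le s/q_B^2$, and so $b_l\le B'$ for a constant $B'$. It follows that $u_{l,l}\ge(1-\beta_1)sp_l/(B'^4+\varepsilon)$, and that $u_{l,j}\ge0$ for $k\le j\le l$.

By \eqref{eq:tilde} again, $p_l\ge e^{-D'}a_{k+n}/(1+e^{D'}B)$ for $k\le l\le k+n$. Summing \eqref{eq:unroll} over $n$ steps, we find
\[
\log a_{k+n}\le\log B+D'-c_B'\,n\,a_{k+n}
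\]
for some $c_B'>0$. Thus $\bar a_{k+n}\to0$ as $n\to\infty$, uniformly over $k$ and over the histories in \eqref{eq:access}. Take $\eta=e^{-D}a_*$. Choose $n\ge k_0$ so that $\bar a_{k+n}\le\eta$ and the right side of \eqref{eq:trap} at time $k+n$ is at most $1/2$. This proves \eqref{eq:access} with $c_B=q_B^{Nn}/2$.

\textit{Step 3: conclusions.} Taking $k=0$ in \eqref{eq:access} gives $\PP(\cC_\zero)>0$. By L\'evy's law, $\PP_k(\cC_\zero)\to0$ almost surely on $\cC_\zero^c$. On that event, \eqref{eq:access} forces $\max\{\bar a_k,\bar b_k\}\to\infty$. For all $B,B'$, \eqref{eq:tight} then gives
\[
\limsup_k\PP(\cC_\zero^c,\ \bar a_k\le B)\le\sup_k\PP(\bar b_k>B')\le\frac{dC_0}{(1-\tau)B'} .
\]
Letting $B'\to\infty$ shows that the left side is zero. Since $q_{\theta_k}(\zero)\le1/(1+\bar a_k)$, we obtain $q_{\theta_k}(\zero)\to1_{\cC_\zero}$ in probability.

Given $\theta_k$, the estimator $(1_\zero,\pi^N_{\theta_k})$ equals $1_{\{q_{\theta_k}(\zero)>1/2\}}$ except with probability at most $N\min\{q_{\theta_k}(\zero),1-q_{\theta_k}(\zero)\}$. So it also converges to $1_{\cC_\zero}$ in probability. By bounded convergence,
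\[
\MSE_k(1_\zero)\to\PP(\cC_\zero)(1-\pi(\zero))^2+\PP(\cC_\zero^c)\pi(\zero)^2\ge\min\{\pi(\zero),1-\pi(\zero)\}^2 .
\]

Now let $q_{\theta_0}(\zero)\to1$, so that $\bar a_0\to0$. We have $\bar a_l\le e^{k_0D}\bar a_0$ for $l\le k_0$. By \eqref{eq:trap} at time $k_0$ and \eqref{eq:tight}, $\PP(\sup_l\bar a_l>\eta)\to0$ for every small $\eta$. The probability that iteration $k$ contains a nonzero particle is thus at most $Nd\eta+o(1)$, uniformly in $k$. Hence $\MSE_k(1_\zero)\to(1-\pi(\zero))^2$ uniformly in $k$, which completes (a).

For (c), apply (a) to every state. Since $\sum_xq_{\theta_k}(x)=1$, we get $\sum_x1_{\cC_x}=1$ almost surely.\qed

\section{Proof of Theorem~\ref{thm:threshold}, Part (b)}\label{app:b}
Again take $x=\zero$. Now $s=\Pi(\zero)^2<\varepsilon N\kappa$, so $\varepsilon>0$. Choose $s'>s$, $\kappa'<\kappa$, $w$, an integer $n$ and $\lambda>0$ such that
\begin{equation}\label{eq:choice}
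s'/\varepsilon<w<N\kappa',\qquad\kappa(1-r^n)>\kappa',\qquad\lambda\alpha w<N(1-e^{-\lambda\alpha\kappa'}).
\end{equation}
We prove that there are $a_*\in(0,1]$ and $k_0\ge1$ such that, for each $B$, some $c_B>0$ satisfies
\begin{equation}\label{eq:escape}
\PP_k(\bar a_l>a_*\text{ for some }l\ge k)\ge c_B\qquad\text{on }\{\bar b_k\le B\},\text{ for all }k\ge k_0 .
\end{equation}
This suffices. Let $\mathcal E_j=\{\bar a_l\le a_*\text{ for all }l\ge j\}$. By L\'evy's law and \eqref{eq:escape}, $\bar b_k\to\infty$ almost surely on $\mathcal E_j$. By \eqref{eq:tight} and Fatou's lemma, $\PP(\mathcal E_j)=0$. Finally, $\cC_\zero\subseteq\bigcup_j\mathcal E_j$. Below, $a_*$ is taken small and $k_0$ large, both independently of $B$.

\textit{Step 1: reduction to one coordinate.} Condition on a history at time $k\ge k_0$ with $\bar b_k\le B$. We may assume $\bar a_k\le a_*$. Fix a coordinate $i$ with $a_k=\bar a_k$, and let $\sigma$ be the first $l\ge k$ with $a_l>a_*$.

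Let $\tilde\PP$ be the law of the continuation in which all bits other than the $i$th are set to $0$ in every particle. Weights and updates are computed by the usual formulas. The other coordinates have no hits, so by \eqref{eq:tilde} they satisfy $a_{l,i'}\le e^{D'}a_k$ for all $l\ge k$. Comparing the probabilities of paths, any event $\mathcal A$ determined by the next $n'$ iterations has
\[
\PP_k(\mathcal A)\ge\exp(-Nde^{D'}a_kn')\,\tilde\PP(\mathcal A).
\]
It is therefore enough to show that $\tilde\PP(\sigma-k\le C_B/a_k)\ge1/2$ for a constant $C_B$.

For $k\le l<\sigma$ we have $q_{\theta_l}(\zero)\ge1-de^{D'}a_*$. Each particle is either $\zero$ or the unit vector $\mathbf e_i$, with weight $\Pi(\zero)/q_{\theta_l}(\zero)$ or $\Pi(\mathbf e_i)/(a_lq_{\theta_l}(\zero))$ respectively. So, for small $a_*$ and large $k_0$,
\begin{equation}\label{eq:twotypes}
0<g_l\le(1-\beta_1^{k_0})s'a_l\le1\quad\text{if }h_l=0,\qquad
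c_2a_l^{-2}\le-g_l\le C_2a_l^{-2}\quad\text{if }h_l=1,
\end{equation}
where $c_2,C_2>0$ depend only on $\Pi$ and $N$. In particular, \eqref{eq:moment} holds under $\tilde\PP$ before time $\sigma$, with a possibly larger $C_0$.

\textit{Step 2: the displacement caused by a hit.} Call a hit at time $j\ge k$ \textit{fresh} if $b_j\le1$, and put $f_j=h_j1_{\{b_j\le1\}}$. After a hit at $j<\sigma$, we have $b_l\ge\tau^n(c_2a_*^{-2})^{1/4}>1$ for $j<l\le j+n$. Fresh hits before $\sigma$ are thus more than $n$ iterations apart.

Let $j$ be a fresh hit with $j+n\le\sigma$, and let $j\le l<j+n$. Let $J_l$ be the set of hits in $\{j,\dots,l\}$, and put
\[
\Gamma=\sum_{j'\in J_l}\beta_2^{(l-j')/2}|g_{j'}|\ge c_2\beta_2^{n/2}a_*^{-2}.
\]
Since $v_j\le b_j^8\le1$, \eqref{eq:twotypes} gives $v_{l+1}\le1+(1-\beta_2)\Gamma^2$. Also $\beta_1^{l-j'}\ge r^{l-j}\beta_2^{(l-j')/2}$ for $j'\in J_l$. Therefore
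\[
-\sum_{j'\in J_l}u_{l,j'}\ge r^{l-j}\cdot\frac{(1-\beta_1)\Gamma}{\sqrt{(1+(1-\beta_2)\Gamma^2)/(1-\beta_2^{k_0})}+\varepsilon}.
\]
The fraction tends to $\kappa(1-r)$ as $\Gamma,k_0\to\infty$. By \eqref{eq:choice}, for small $a_*$ and large $k_0$, the sum of the left side over $j\le l<j+n$ is at least $\kappa'$.

Now sum \eqref{eq:unroll} from time $k$ to a time $l\le\sigma$. Gradients from before time $k$ contribute at least $-D'$. An iteration $j\ge k$ without a hit contributes at least $-\alpha s'a_j/\varepsilon$ in total, by \eqref{eq:twotypes}. Every term from a hit at $j\ge k$ is nonnegative. The windows of the fresh hits are disjoint, and at most one is unfinished at time $l$. With $\Lambda_l=\sum_{j=k}^{l-1}a_j$, we obtain
\begin{equation}\label{eq:path}
\vartheta_l\ge\vartheta_k-D'-\alpha\kappa'+\alpha\kappa'\sum_{j=k}^{l-1}f_j-\frac{\alpha s'}\varepsilon\Lambda_l,\qquad k\le l\le\sigma .
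\end{equation}

\textit{Step 3: fresh hits are frequent enough.} Let $Y_j=\exp(\lambda\alpha(wa_j-\kappa'f_j))$. Since $1_{\{b_j\le1\}}\ge1-b_j$,
\[
\tilde\E_jf_j\ge Na_j-Na_jb_j-\mathcal O(a_j^2).
\]
By the last inequality in \eqref{eq:choice}, $Y_j$ satisfies \eqref{eq:Y} under $\tilde\PP$ for suitable $c$ and $C$. Decrease $a_*$ so that Lemma~\ref{lem:corr} applies. Then $V_l\prod_{j=k}^{l-1}Y_j$, stopped at $\sigma$, is a positive $\tilde\PP$-supermartingale. It starts from $V_k\le1+M\alpha e^{D'}B$, and $V_l\ge1$ throughout.

By the maximal inequality, with $\tilde\PP$-probability at least $1/2$,
\[
\alpha\kappa'\sum_{j=k}^{l-1}f_j\ge\alpha w\Lambda_l-\lambda^{-1}\log(2V_k)\qquad\text{for all }k\le l\le\sigma .
\]
On this event, \eqref{eq:path} gives $a_l\ge c_B'a_ke^{\psi\Lambda_l}$, where $\psi=\alpha(w-s'/\varepsilon)>0$ and $c_B'>0$. For $k\le l<\sigma$ we have $a_l\le1$, and hence
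\[
e^{-\psi\Lambda_l}-e^{-\psi\Lambda_{l+1}}\ge(1-e^{-\psi})a_le^{-\psi\Lambda_l}\ge(1-e^{-\psi})c_B'a_k .
\]
The left sides sum to at most $1$, so $\sigma-k\le C_B/a_k$. This proves \eqref{eq:escape}.\qed

\section{Proof of Theorem~\ref{thm:perfect}}\label{app:perfect}
\textit{Part (a).} Here $Z=1$ and $\Pi(\zero)^2=(1+1/d)^{-2d}\ge s:=e^{-2}$. By \eqref{eq:cond} and continuity, \eqref{eq:lambda} holds for some $\lambda>1$. Let $k_0$ be given by Lemma~\ref{lem:drift}, and recall that it does not depend on $q_*$. Choose $\ell$ with
\[
2\big(e^{1+D'+k_0D}/\ell\big)^\lambda\le\eta/3,
\]
and apply the lemma with $q_*=e^{-\ell}$. No constant below depends on $d$. Define
\[
\Sigma_k=\frac1d\sum_i(da_{k,i})^\lambda,\qquad
\Xi_k=\frac1d\sum_i(da_{k,i})^{1+\lambda}(1+b_{k,i}),\qquad
\bar F_k=d^{\lambda-1}\sum_iF_{k,i}.
\]
By Jensen's inequality, $\sum_ia_{k,i}\le\Sigma_k^{1/\lambda}$ and $\Sigma_k\le\Xi_k^{\lambda/(1+\lambda)}$. Also $\max_ia_{k,i}\le(d^{1-\lambda}\Sigma_k)^{1/\lambda}$.

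Let $\sigma$ be the first $k\ge k_0$ with $\Sigma_k>\ell^\lambda$. Since $da_{k_0,i}\le e^{k_0D}<\ell$, we have $\sigma>k_0$. For $k_0\le k<\sigma$,
\[
q_{\theta_k}(\zero)\ge\exp\Big(-\sum_ia_{k,i}\Big)\ge q_* .
\]
For $k_0\le k\le\sigma$ we have $\max_ia_{k,i}\le e^D\ell d^{1/\lambda-1}$. This is at most $a_*$ for large $d$, because $\lambda>1$. Lemma~\ref{lem:drift} thus applies to all coordinates at once, and gives
\begin{align}
e^{-\lambda}\Sigma_k\le\bar F_k&\le C\big(\Xi_k^{\lambda/(1+\lambda)}+\Xi_k\big)&&(k_0\le k\le\sigma),\label{eq:avg1}\\
\E_k\bar F_{k+1}&\le\bar F_k-\frac{ct_k}d\,\Xi_k&&(k_0\le k<\sigma).\label{eq:avg2}
\end{align}
By \eqref{eq:sandwich} and \eqref{eq:tight}, $\E\bar F_{k_0}\le e^{\lambda(D'+k_0D)}(1+\mathcal O(1/d))\le2e^{\lambda(D'+k_0D)}$ for large $d$. The maximal inequality and the choice of $\ell$ give $\PP(\sigma<\infty)\le\eta/3$.

Summing \eqref{eq:avg2} yields $\sum_{k\ge k_0}t_k\E[\Xi_k1_{\{k<\sigma\}}]\le C'd$. For each $T>k_0$ there is therefore a deterministic $k\in\{k_0,\dots,T-1\}$ with
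\[
\E[\Xi_k1_{\{k<\sigma\}}]\le\xi_T:=\frac{C'd}{\sum_{j=k_0}^{T-1}t_j}.
\]
The process $\bar F_k1_{\{k<\sigma\}}$ is a nonnegative supermartingale. By \eqref{eq:avg1} and Jensen's inequality,
\begin{equation}\label{eq:decay}
\E[\bar F_T1_{\{T<\sigma\}}]\le C\big(\xi_T^{\lambda/(1+\lambda)}+\xi_T\big).
\end{equation}
Since $\sum_kt_k=\infty$, the almost sure limit of this supermartingale is zero. So $\cC_\zero$ holds almost surely on $\{\sigma=\infty\}$, and $\PP(\cC_\zero)\ge1-\eta$.

The probability that iteration $T$ contains a nonzero particle is at most
\[
\PP(\sigma<\infty)+N\,\E\big[\Sigma_T^{1/\lambda}1_{\{T<\sigma\}}\big]\le\frac\eta3+Ne\big(\E[\bar F_T1_{\{T<\sigma\}}]\big)^{1/\lambda}.
\]
By \eqref{eq:decay}, this is at most $2\eta/3$ once $\sum_{k<T}t_k$ exceeds a large constant times $d$. When all particles are zero, the estimator equals $1$. Hence $\MSE_T(1_\zero)\ge(1-2\eta/3)(1-\pi(\zero))^2$. Since $\pi(\zero)\to e^{-1}$ as $d\to\infty$, part (a) follows.

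\textit{Part (b).} Here $g_k$ again denotes the full vector. Suppose that $\|\theta-\theta^\star\|_2\le1/4$, so that $a_i=e^{\theta_i}$ lies in $[e^{-1/4}/d,\,e^{1/4}/d]$. Write $|x|=\sum_ix_i$ and $p=p(\theta)$. Then
\[
W_\theta(x)=\prod_i\frac{1+a_i}{1+1/d}(da_i)^{-x_i}\le\exp\big(e^{1/4}-1+|x|/4\big).
\]
By independence of the bits and $\sum_ip_i\le e^{1/4}$,
\[
\E_{q_\theta}\big[e^{|X|}(X_i-p_i)^2\big]\le e\,p_i\prod_{j\ne i}\big(1+(e-1)p_j\big)\le e\,p_i\exp\big((e-1)e^{1/4}\big).
\]
Jensen's inequality now bounds the second moment of \eqref{eq:grad} at $\theta$ by
\[
\E_{q_\theta}\big[W_\theta^4\|X-p\|_2^2\big]\le\exp\big(4(e^{1/4}-1)+(e-1)e^{1/4}+5/4\big)<100 .
\]
In the same ball,
\[
\rho(\theta)=\prod_i\Big(1+\frac{(a_i-1/d)^2}{a_i(1+1/d)^2}\Big)\le\exp\big(2\cosh(1/4)-2\big)<\frac54 .
\]

Let $\sigma$ be the first $k$ with $\|\theta_k-\theta^\star\|_2>1/4$. The function $R$ is convex and minimised at $\theta^\star$, and $g_k$ is unbiased. So, for $k<\sigma$,
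\[
\E_k\|\theta_{k+1}-\theta^\star\|_2^2\le\|\theta_k-\theta^\star\|_2^2+100t_k^2 .
\]
Markov's inequality at time $T\wedge\sigma$ gives $\PP(\sigma\le T)\le1600\sum_{k<T}t_k^2$. On $\{\sigma>T\}$, Lemma~\ref{lem:snis} bounds the conditional MSE by $5/N$. On the complement, the squared error is at most $1$.\qed

\section{Proof of Theorem~\ref{thm:adagrad}}\label{app:adagrad}
By symmetry, assume $\theta_0\le0$. Put $s=Z^2/4$ and $a_k=e^{\theta_k}$, and follow the deterministic path on which every particle equals $0$. Along it,
\[
g_k=sa_k(1+a_k),\qquad a_{k+1}=a_ke^{-\Delta_k},\qquad\Delta_k=\frac{\alpha g_k}{\sqrt{G_k}+\varepsilon}\in(0,\alpha].
\]
Thus $g_k-g_{k+1}\ge g_k(1-e^{-\Delta_k})\ge g_k\Delta_k/(1+\alpha)$. Summing, and using that $G_k$ is increasing,
\[
g_0\ge\frac\alpha{1+\alpha}\cdot\frac{G_k}{\sqrt{G_k}+\varepsilon}\ge\frac\alpha{1+\alpha}\big(\sqrt{G_k}-\varepsilon\big).
\]
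So $\sqrt{G_k}+\varepsilon\le H:=2\varepsilon+(1+1/\alpha)g_0$ for all $k$. It follows that
\[
\frac1{a_{k+1}}\ge\frac{1+\Delta_k}{a_k}\ge\frac1{a_k}+\frac{\alpha s}H .
\]
Comparing with an integral and using $sa_0\le H$, we get
\[
\sum_{k=0}^Ta_k\le a_0+\frac H{\alpha s}\log\Big(1+\frac{\alpha sa_0T}H\Big)\le a_0+\frac H{\alpha s}\log(1+\alpha T).
\]
Since $a_0\le1$, we have $\rho_0=(1+a_0)^2/(4a_0)\le1/a_0$. Therefore $a_0\le1/\rho_0$, $g_0\le2s/\rho_0$ and $NH/(\alpha s)\le\gamma$. The algorithm follows this path through iteration $T$ with probability
\[
\prod_{k=0}^T(1+a_k)^{-N}\ge\exp\Big(-N\sum_{k=0}^Ta_k\Big)\ge e^{-N/\rho_0}(1+\alpha T)^{-\gamma}.
\]
On that event, every estimate of $\pi(0)=1/2$ up to iteration $T$ equals $1$, and so has squared error $1/4$.\qed

\end{document}
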